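# The local bootstrap for deterministic chaos on hyperbolic attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

The local bootstrap builds a pseudo-series by repeatedly moving to the successor of an observation close to the current state. Its justification has relied on noise with a transition density. We show that it remains valid with no noise at all, for an orbit of a $C^2$ diffeomorphism on a mixing, uniformly hyperbolic attractor under its physical (SRB) measure. The resampling kernel is Gaussian, with widths increasing in the lag in the scalar version of the scheme. The resampling width is of order $T^{-\delta}$, where $1/\delta$ exceeds a dimension of the measure. The pseudo-series can then be coupled with a typical true orbit for a polynomially long time, although the horizon of predictability is logarithmic. For Hölder linear statistics the bootstrap consistently estimates the limiting variance and, when this is positive, the sampling distribution. Two examples show that the method can fail if the invariant measure is not physical, or if the kernel is replaced by a grid.

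*MSC:* primary 62G09; 37D20; secondary 62M10

*Keywords:* Method of analogues; Nonlinear time series; Resampling; Shadowing; Strange attractors

## 1. Introduction

This paper concerns the local bootstrap of Paparoditis and Politis (2002) for stationary series that obey a deterministic law
$$Y_{t+1}=F(Y_t),\qquad t=1,2,\dots,\tag{1}$$
where $F$ is unknown and chaotic. For $Y_t=(X_t,\dots,X_{t-p+1})$, this is a nonlinear autoregression whose noise has been switched off. Such a series is Markov. However, it has no transition density, it is not strongly mixing, and its marginal law may live on a fractal.

To see the difficulty, recall why local resampling works in the presence of noise. If $Y_s$ is within distance $b$ of the current state, then $Y_{s+1}$ is a correct next value with a fresh innovation, up to a negligible matching error of order $b$. Under (1) there are no innovations. The matching errors are the only source of randomness, and the dynamics magnifies each of them to order one within $O(\log(1/b))$ steps. From then on the pseudo-series is a product of these errors. They are neither centred nor smooth, since each jump lands on the attractor and is drawn towards its heavier parts. The shadowing lemma provides some true orbit near the pseudo-series, but shadowing orbits can have the wrong statistics (Chandramoorthy and Wang, 2021).

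We prove that, on a mixing uniformly hyperbolic attractor with its physical measure, the pseudo-series nevertheless follows a *typical* orbit. Consequently, the main conclusion of Paparoditis and Politis, consistency for linear statistics with pseudo-series of full length, holds for (1) under a Hölder-type condition on the statistic. We use a Gaussian kernel and a width for which every neighbourhood contains polynomially many observations. The stable and unstable dimensions are arbitrary. We assume neither conformality nor smoothness of the invariant foliations.

Resampling the successors of nearby states goes back to the method of analogues of Lorenz (1969). It is used to simulate river flows (Lall and Sharma, 1996) and weather (Yiou, 2014), and to produce surrogate data (Small et al., 2001). The theory of Rajarshi (1990), Paparoditis and Politis (2002) and Horowitz (2003) requires a transition density. Fernando and Zou (2021) developed a bootstrap for dynamical systems which iterates an estimate of the map, under spectral assumptions on transfer operators. We know of no earlier proof that analogue resampling reproduces the long-run fluctuations on a strange attractor.

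The closest results in dynamics concern stochastic stability. They treat noise with a density that depends regularly on the state (Kifer, 1988), or random maps smoothly close to $F$ (Young, 1986; Gouëzel and Liverani, 2006); see also Blank et al. (2002). The noise created by resampling is in general singular, and its law changes by a non-vanishing amount over distances of order $b$. Our examples show that noise of this kind can indeed change the statistics.

Section 2 describes the setting and the resampling scheme. Section 3 gives the properties of the pseudo-series, and Section 4 applies them to inference. Section 5 presents the two examples of failure, and Section 6 concludes. All proofs are in the appendices.

## 2. The local bootstrap

### 2.1. Notation and assumptions

Let $|\cdot|$ be an inner product norm on $\mathbf R^p$, with balls $B(x,r)$.

**(A1)** $F$ is a $C^2$ diffeomorphism of a compact $C^2$ submanifold $\mathcal M\subset\mathbf R^p$. The set $\Lambda$ is a topologically mixing hyperbolic attractor of $F$, and is not a single point.

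Thus $\Lambda=\bigcap_{n\ge0}F^n(U)$ for an open $U\subset\mathcal M$ with $F(\bar U)\subset U$. Over $\Lambda$ there is an invariant splitting $T_x\mathcal M=E^s_x\oplus E^u_x$ such that $\|DF^n|_{E^s}\|+\|DF^{-n}|_{E^u}\|\le C\lambda^n$ for some $\lambda<1$.

**(A2)** The observations $Y_1,\dots,Y_T$ satisfy (1), and $Y_1$ is distributed according to the Sinai–Ruelle–Bowen (SRB) measure $\mu$ of $\Lambda$.

The SRB measure is called physical because it gives the time averages of Lebesgue almost every orbit in $U$. Mixing Anosov diffeomorphisms, the Smale–Williams solenoid and the Plykin attractor are examples of (A1). If such a system is observed through a scalar function, then the delay vectors satisfy (A1) whenever the delay map is a $C^2$ embedding. This is the generic case for $p>2\dim\mathcal M$ (Takens, 1981).

Fix $D$ and $c>0$ such that
$$\mu(B(x,r))\ge cr^D\qquad(x\in\Lambda,\ 0<r\le1).\tag{2}$$
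Such a $D$ exists because $\mu$ is a Gibbs measure. It does not depend on the embedding, and in particular not on $p$.

### 2.2. The resampling scheme

Choose a width $b$, a $p\times p$ matrix $A$, and a starting value $Y_0^*$ in a fixed bounded set. Then repeat the following two steps.

1. Given $Y_t^*$, draw $J\in\{1,\dots,T-1\}$ with probabilities proportional to $\exp\{-|Y_t^*-Y_j|^2/(2b^2)\}$.
2. Set $Y^*_{t+1}=Y_{J+1}+A(Y_t^*-Y_J)$.

We write $P^*$ and $E^*$ for probability and expectation given the data. The resampling parameters satisfy the following conditions.

**(B1)** $A^p=0$ and $a=\|A\|<1$.

**(B2)** $b\asymp T^{-\delta}$ with $0<\delta<1/D$.

**Remark 2.1.** The matrix $A$ lets us treat two procedures at once.

(i) For $A=0$, the scheme is the first-order local bootstrap for the vector series, that is, the random method of analogues. Any inner product norm is allowed.

(ii) For delay vectors, take $A(u_1,\dots,u_p)=(0,u_1,\dots,u_{p-1})$. Step 2 then appends $X_{J+1}$ to the scalar pseudo-series, which is exactly the order-$p$ algorithm of Paparoditis and Politis. Condition (B1) holds for $|u|^2=\sum_i(u_i/w_i)^2$ with any fixed $0<w_1<\dots<w_p$. Equal widths are not covered in this case.

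## 3. Properties of the local bootstrap

### 3.1. Approximation by a true orbit

Let $\{\tilde Y_t\}$ denote a new realization of the process. That is, given the data, $\tilde Y_1$ has law $\mu$ and $\tilde Y_{t+1}=F(\tilde Y_t)$.

**Theorem 3.1.** *Assume (A1)–(A2) and (B1)–(B2). There are $\kappa>0$ and $C<\infty$ such that, almost surely, the following statements hold for all large $T$ and all starting values.*

(i) *For every $n\ge C\log T$ and $N\ge1$ there is a coupling with*
$$P^*\Big(\max_{1\le t\le N}|Y^*_{n+t}-\tilde Y_t|>Cb\sqrt{\log T}\Big)\le NT^{-\kappa}.$$

(ii) *There is a coupling with $E^*\,T^{-1}\sum_{t=1}^T|Y_t^*-\tilde Y_t|\le T^{-\kappa}$.*

Part (ii) says that the whole pseudo-series is close on average to one genuine trajectory. This is closeness of the kind studied by Ornstein and Weiss (1991).

The proof rests on the following observation. At small scales $\mu$ is nearly invariant under translations in the unstable directions, so these translations nearly commute with resampling. An unstable displacement can therefore be traced back to an exponentially smaller displacement at an earlier time, which the kernel absorbs. It follows that removing one matching error hardly changes the *law* of the future, although it changes the future completely. The errors can then be removed one at a time, as in Lindeberg's method.

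### 3.2. Weak dependence

Theorem 3.1 does not control sums at the scale $\sqrt T$, because small biases could persist for a long time. The next result excludes this.

**Theorem 3.2.** *Under the same assumptions there is $C<\infty$ such that, almost surely for all large $T$, the bootstrap chain has a unique stationary law $\pi_T^*$ and, for all starting values and all $n$,*
$$\sup_B|P^*(Y_n^*\in B)-\pi_T^*(B)|\le2e^{-n/n_T},\qquad n_T=\exp(C\sqrt{\log T}).$$

## 4. Applications

### 4.1. Linear statistics

Fix $q\ge1$ and put
$$G_t=g(Y_t,\dots,Y_{t+q-1}),\qquad\hat\theta_T=\frac1{T-q+1}\sum_{t=1}^{T-q+1}G_t,\qquad\theta=EG_1.$$
Let $\hat\theta_T^*$ be the same statistic computed from $Y_1^*,\dots,Y_T^*$. We require $g$ to be Hölder continuous in the mean.

**(C)** The function $g$ is real, bounded and measurable, and for some $\beta>0$ and all $\varepsilon>0$,
$$E\sup\big\{|g(y_1,\dots,y_q)-G_1|:\ \max_i|y_i-Y_i|<\varepsilon\big\}\le C\varepsilon^\beta .$$

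**Theorem 4.1.** *Assume (A1)–(A2), (B1)–(B2) and (C). Then $\sigma^2=\lim T\operatorname{Var}\hat\theta_T$ exists. Almost surely, and uniformly in the starting value:*

1. *$T\operatorname{Var}^*\hat\theta_T^*=\sigma^2+O(T^{-\kappa'})$ and $E^*\hat\theta_T^*=\theta+O(T^{-\kappa'})$ for some $\kappa'>0$;*
2. *if $\sigma^2>0$, then*
$$\sup_x\big|P^*\big(\sqrt T(\hat\theta_T^*-E^*\hat\theta_T^*)\le x\big)-P\big(\sqrt T(\hat\theta_T-\theta)\le x\big)\big|\to0 .$$

**Remark 4.1.** By the Cramér–Wold device and the delta method, the distributional statement extends to smooth functions of several linear statistics with positive limiting variance. Sample autocorrelations are an example.

### 4.2. Time reversibility

Paparoditis and Politis measure the directionality of a series by $P(X_t>X_{t-r})$. Let $X_t$ be the first coordinate of $Y_t$. The indicator of $\{X_t>X_{t-r}\}$ satisfies (C) if $P(|X_t-X_{t-r}|\le\varepsilon)=O(\varepsilon^\beta)$. Under this condition and the other assumptions of Theorem 4.1, with $\sigma^2>0$, their confidence intervals for this coefficient are asymptotically valid for (1).

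## 5. Two examples of failure

A main point of Paparoditis and Politis is that the extra smoothing in Rajarshi's (1990) bootstrap is usually unnecessary. Our theorems support this on attractors. The first example shows its limits.

**Example 5.1.** Let $\epsilon_t$ be i.i.d. Bernoulli$(\vartheta)$ variables and put
$$Y_t=\Big(\sum_{k\ge0}20^{-k}\epsilon_{t+k},\ \sum_{k\ge0}20^{-k}\epsilon_{t-1-k}\Big).$$
This is an orbit on a linear horseshoe. The dynamics is uniformly hyperbolic and the measure is Gibbs, but the measure is singular in the unstable direction. The first coordinate $X_t$ satisfies $P(X_t\ge1)=\vartheta$.

**Proposition 5.1.** *In Example 5.1 take $A=0$, the standard norm, and any widths satisfying (B2). There are absolute constants $c,C>0$ such that, for all sufficiently small $\vartheta$, the stationary bootstrap chain satisfies*
$$\limsup_{T\to\infty}P^*(X_t^*\ge1)\le C\vartheta^{1+c}\quad\text{a.s.}$$

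So even the marginal law is wrong, by an arbitrarily large factor. Smoothing repairs the marginal. If noise drawn from the resampling kernel $W_b$ is added at each step, index $i$ is matched with index $j$ with probability
$$\int\frac{W_b(w-Y_i)W_b(w-Y_j)}{\sum_lW_b(w-Y_l)}\,dw .$$
This is symmetric in $i$ and $j$, so for circularly arranged data the uniform law on the indices is stationary.

**Example 5.2.** Let $X_{t+1}=X_t+X_{t-1}\bmod1$, with $Y_t=(X_t,X_{t-1})$ uniform on the torus, and let $G_t=\cos2\pi X_t$. Then $\sigma^2=1/2$. After the torus is embedded in $\mathbf R^4$, Theorem 4.1 applies with $D=2$. Now replace the kernel by an $M\times M$ grid: draw $J$ uniformly among the observations in the square of $Y_t^*$, and set $Y^*_{t+1}=Y_{J+1}$.

**Proposition 5.2.** *In Example 5.2 let $M\asymp T^\delta$, $0<\delta<1/2$, run through Fibonacci numbers of even index. Then the grid bootstrap satisfies $\liminf_T|T\operatorname{Var}^*\hat\theta_T^*-\sigma^2|>0$ almost surely.*

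The grid scheme is the sample version of Ulam's method. That method approximates $\sigma^2$ for expanding maps (Bahsoun et al., 2016), but can create spurious eigenvalues for Anosov maps (Blank et al., 2002). In the example, all correlations at fixed lags are asymptotically correct. The error comes from an echo at lags of order $\log M$.

## 6. Conclusions

On mixing uniformly hyperbolic attractors, the Gaussian local bootstrap needs neither dynamical noise nor a stationary density. The smoothness of the physical measure along unstable directions takes the place of the transition density. The examples show that neither this smoothness nor that of the kernel can simply be dropped. We have not optimized $\kappa$, and we do not treat attractors that fail to be uniformly hyperbolic, such as those of Hénon and Lorenz.

## Appendix A. Proofs

Throughout, $T$ is large, $L=\sqrt{\log T}$, and constants do not depend on $T$ or on the starting value. We extend $F$ and $F^{-1}$ to $C^2$ maps of $\mathbf R^p$. Since $a<1$, all states lie in a fixed ball that the recursion maps into itself. Couplings that share a marginal are glued together without further comment.

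We use the following classical facts, valid for some $\alpha\in(0,1]$ after increasing $\lambda<1$ if necessary. See Bowen (1975), Katok and Hasselblatt (1995, Chapters 6, 18 and 19) and Viana (1997, Chapter 4).

**(H1)** Each $x\in\Lambda$ has local stable and unstable discs $W^s(x)$ and $W^u(x)\subset\Lambda$. They are uniformly $C^{1+\alpha}$, and their tangent spaces $E^s_x,E^u_x$ are $\alpha$-Hölder in $x$. If $x'\in W^s(x)$, then $|F^nx-F^nx'|\le C\lambda^n|x-x'|$. For close $x,x'\in\Lambda$, the set $W^s(x)\cap W^u(x')$ is a single point $[x,x']$, within $C|x-x'|$ of $x$.

**(H2)** The conditional measures of $\mu$ on unstable discs have densities with respect to volume whose logarithms are uniformly $\alpha$-Hölder. The holonomy $x\mapsto[x,x']$ between nearby unstable discs is absolutely continuous, with Jacobian $1+O(|x-[x,x']|^\alpha)$.

**(H3)** A Markov partition codes almost every $x$ by a sequence $(s_t)_{t\in\mathbf Z}$ from a finite alphabet, with $F$ acting as the shift. Points whose symbols agree for $|t|\le n$ are within $C\lambda^n$. For $B\in\sigma(s_t,t\le0)$ and $B'\in\sigma(s_t,t\ge n)$,
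$$|\mu(B\cap B')-\mu(B)\mu(B')|\le C\lambda^n\mu(B)\mu(B').$$

We also use an elementary fact.

**(N)** Let $\nu_1,\nu_2$ be the normalizations of finite measures $m_1,m_2$. Suppose that $\nu_i(B)\ge1-T^{-7}$ for $i=1,2$, and that $e^{-\varepsilon}m_1\le m_2\le e^\varepsilon m_1$ on $B$. Then $\nu_1$ and $\nu_2$ can be coupled to agree with probability at least $(1-T^{-7})e^{-2\varepsilon}$.

Indeed, their conditional laws on $B$ have a ratio between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$.

Let $\hat\mu$ be the empirical law of $Y_1,\dots,Y_{T-1}$. Choose $\eta>0$ with $(\delta+\eta)D\le1-3\eta$, and put $b'=bT^{-\eta}$.

**Lemma A.1.** *There are nonrandom partitions of $\Lambda$ (mod 0) into cells $Q$ with diameter at most $3b'$ and $\mu(Q)\ge cT^{3\eta-1}$ such that, almost surely for large $T$, $|\hat\mu(Q)/\mu(Q)-1|\le T^{-\eta}$ for all $Q$.*

**Proof.** Take a maximal $b'$-separated subset of $\Lambda$. Take centred cylinders of length $O(\log T)$ and diameter at most $b'/10$, and choose one point in each. Assign each cylinder to the net point nearest to its chosen point. Each resulting cell has diameter at most $3b'$ and contains a ball in $\Lambda$ of radius $b'/4$. So (2) bounds its mass from below.

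Split the times into residue classes modulo $\lceil\log^2T\rceil$. By (H3), the joint law of the cells visited along one class is at most twice the product law. By Chernoff's bound, a given cell has relative error exceeding $T^{-\eta}$ along a given class with probability at most $4\exp(-cT^\eta/\log^2T)$. A union bound and the Borel–Cantelli lemma finish the proof. $\square$

From now on we fix data for which this conclusion holds. Define
$$Z(y)=\int e^{-|y-x|^2/2b^2}\mu(dx),\qquad K(y,dx)=\frac{e^{-|y-x|^2/2b^2}\mu(dx)}{Z(y)} .$$
The *ideal chain* has states $y_t$, analogues $\xi_t$ and residuals $r_t$, given by
$$\xi_t\sim K(y_t,\cdot),\qquad y_{t+1}=F\xi_t+A(y_t-\xi_t),\qquad r_t=|y_t-\xi_t|/b .$$
The bootstrap is the same chain with $\hat\mu$ in place of $\mu$. Note that
$$|\xi_{t+1}-F\xi_t|\le b(r_t+r_{t+1}).\tag{A.1}$$

Let $d(y)=\operatorname{dist}(y,\Lambda)/b$. Both $\mu$ and $\hat\mu$ give mass at least $1/T$ to every ball of radius $b$ centred in $\Lambda$. Hence, for both chains,
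$$Z(y)\ge T^{-1}e^{-(d(y)+1)^2/2},\qquad P\big(r_t>d(y_t)+5L\mid y_t\big)\le T^{-7}.\tag{A.2}$$
Also $d(y_{t+1})\le ar_t$. Put $R=10L/(1-a)$, and call $y$ *near* if $d(y)\le aR$. Three consequences follow.

- From a near state, $r_t\le R$ and the next state is near, except with probability $T^{-7}$.
- A near state satisfies $Z(y)\ge T^{-C}$.
- From any start, $d(y_t)\le a^td(y_0)+aR/2$ except with probability $tT^{-7}$. So the chain is near after $O(\log T)$ steps.

The exceptional events are absorbed in the error terms below.

**Lemma A.2.** *From a common near start, the two chains can be coupled so that $|Y_t^*-y_t|\le Cb'$ for all $t\le n$, except with probability $CnLT^{-\eta}$.*

**Proof.** As long as the two analogues lie in the same cell,
$$|Y^*_{t+1}-y_{t+1}|\le a|Y_t^*-y_t|+Cb',$$
so the distance stays $O(b')$. The unnormalized weights that the two chains give to any cell meeting $B(y_t,2Rb)$ then have ratio $\exp O(LT^{-\eta})$. Apply (N) to the laws of the cell drawn. $\square$

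The next two lemmas are where the SRB property enters. Put $\rho=b^{1-\alpha/4}$, so that $\rho^\alpha\le b^{\alpha/2}$ and $\rho^{1+\alpha}\le b^{1+\alpha/2}$. Let $o\in\Lambda$ and $v\in E^u_o$ with $|v|=O(\rho)$. A *$v$-shift at $o$* is an injective map $\tau$ into $\Lambda$, defined together with its inverse at the points of $\Lambda$ within $O(\rho)$ of $o$, such that
$$\tau x=x+v+O(\rho^{1+\alpha}),\qquad\mu(\tau B)=(1+O(\rho^\alpha))\mu(B).$$
Let $\Pi_o$ be the projection onto $E^u_o$ along $E^s_o\oplus(T_o\mathcal M)^\perp$, and set
$$u_o(x)=\Pi_o([x,o]-o).$$
This coordinate determines $[x,o]$, and so labels the local stable discs.

**Lemma A.3.** *For $x\in\Lambda$ within $O(\rho)$ of $o$, we have $u_o(x)=\Pi_o(x-o)+O(\rho^{1+\alpha})$. There is a $v$-shift $\tau_{o,v}$ at $o$ with $u_o\circ\tau_{o,v}=u_o+v$. All bounds are uniform in $o$.*

**Proof.** By (H1), the vector $[x,o]-x$ is within $O(\rho^{1+\alpha})$ of $E^s_o$. This proves the first claim.

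Let $\tau_{o,v}x$ be the point of $W^u(x)$ with coordinate $u_o(x)+v$. The inverse map is $\tau_{o,-v}$. The vector $\tau_{o,v}x-x$ has length $O(\rho)$ and joins two points of one unstable disc, so it is within $O(\rho^{1+\alpha})$ of $E^u_o$. Its projection is $v+O(\rho^{1+\alpha})$ by the first claim.

On each unstable disc, $\tau_{o,v}$ is a holonomy to $W^u(o)$, followed by a translation in the chart $\Pi_o(\cdot-o)$, followed by the holonomy back. By (H1) and (H2), each of these has Jacobian $1+O(\rho^\alpha)$, and the conditional density of $\mu$ varies by a factor of the same form. Integrate over the discs. $\square$

Given a near start $y_0$, let $o_0$ be a closest point of $\Lambda$ and put $o_t=F^to_0$. While the residuals are at most $R$, (A.1) gives
$$|\xi_t-o_t|+|y_t-o_t|\le C_1^{t+1}Rb$$
for a constant $C_1\ge1/\lambda$. Set $m=\lfloor\gamma\log(1/b)\rfloor$, with $\gamma>0$ so small that $C_1^{m+1}Rb\le\rho$. Then, except with probability $(m+1)T^{-7}$,
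$$|\xi_t-o_t|+|y_t-o_t|\le\rho\qquad(0\le t\le m).\tag{A.3}$$

**Lemma A.4.** *There is $\kappa_1>0$ with the following property. Let $\varphi:\Lambda\to[-1,1]$ be measurable, with $|\varphi(x)-\varphi(x')|\le C_0|x-x'|$ for $x'\in W^s(x)\cap\Lambda$. Then, from every near start,*
$$|E\varphi(\xi_m)-E\varphi(F\xi_{m-1})|\le CT^{-\kappa_1},$$
*where $C$ depends on $\varphi$ only through $C_0$.*

No regularity of $\varphi$ is required in the unstable directions.

**Proof.** Put
$$\ell=b\lambda^{-m/2}=o(\rho),\qquad\varepsilon=\lambda^{m/2}+b^{\alpha/2},\qquad U=u_{o_m}(\xi_m),\qquad U'=u_{o_m}(F\xi_{m-1}).$$
Set $U=U'=0$ if (A.3) fails. We first show that translation by any $v\in E^u_{o_m}$ with $|v|\le\ell$ changes the law of $U$, and that of $U'$, by $O(mL\varepsilon)$ in total variation.

Let $v_t=DF^{t-m}(o_m)v$. Then $|v_t|\le C\ell$ and $|v_0|\le Cb\lambda^{m/2}$. Let $\tau_t$ be any $v_t$-shift at $o_t$. We couple two copies of the ideal chain, both started at $y_0$, aiming at $\tilde\xi_t=\tau_t\xi_t$ at every step.

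Write $e_t=\tilde y_t-y_t-v_t$, so that $e_0=-v_0$. If step $t$ succeeds, then Taylor's formula gives $F\tilde\xi_t-F\xi_t=v_{t+1}+O(\rho^{1+\alpha})$. Therefore
$$e_{t+1}=Ae_t+O(\rho^{1+\alpha}).$$
Since $a<1$, we have $|e_t|\le Cb\varepsilon$ up to the first failure. For $x\in\Lambda\cap B(y_t,2Rb)$ it follows that
$$\tilde y_t-\tau_tx=y_t-x+O(b\varepsilon).$$
So the Gaussian weight of $\tau_tx$ seen from $\tilde y_t$ equals that of $x$ seen from $y_t$, up to a factor $\exp O(L\varepsilon)$. The map $\tau_t$ distorts $\mu$ by a factor $1+O(\varepsilon)$. The image of $\Lambda\cap B(y_t,2Rb)$ contains $\Lambda\cap B(\tilde y_t,Rb)$. By (N), applied to $K(\tilde y_t,\cdot)$ and the image of $K(y_t,\cdot)$, the step can be made to succeed with probability $1-O(L\varepsilon)$.

Taking $\tau_t=\tau_{o_t,v_t}$ for $t\le m$, we obtain $\tilde U=U+v$ with probability $1-O(mL\varepsilon)$. For $U'$, stop at time $m-1$ and use there the map $F^{-1}\circ\tau_{o_m,v}\circ F$. This is a $v_{m-1}$-shift, because $F$ is a $C^2$ diffeomorphism preserving $\mu$. It gives $\tilde U'=U'+v$ with probability $1-O(mL\varepsilon)$. The two copies have the same law, so the claim about translations is proved.

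Now let $V$ be independent of the chain and uniform on the ball of radius $\ell$ in $E^u_{o_m}$. Adding $V$ changes the laws of $U$ and $U'$ by $O(mL\varepsilon)$. By (A.1) and Lemma A.3, $|U-U'|\le CLb$ outside the exceptional event. Hence the laws of $U+V$ and $U'+V$ differ by $O(Lb/\ell)=O(L\varepsilon)$. The laws of $U$ and $U'$ therefore differ by $O(mL\varepsilon)$, which is polynomially small in $T$.

Finally, $\varphi(x)=\varphi([x,o_m])+O(\rho)$ at the points concerned, and $\varphi([x,o_m])$ is a bounded function of $u_{o_m}(x)$. $\square$

**Lemma A.5.** *There are $\kappa_2>0$ and $n_0\asymp\log T$ with the following property. For every near start and $N\le T$, the ideal chain can be coupled with an orbit $z_t=F^tz_0$, $z_0\sim\mu$, so that, except with probability $(N+n_0)T^{-\kappa_2}$,*
$$|y_t-z_t|\le Cb\Big(1+\sum_{k=0}^{N+3n_0}\lambda^{|t-k|/2}r_k\Big)\qquad(2n_0<t\le2n_0+N).\tag{A.4}$$

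**Proof.** Let $I=\{n_0+1,\dots,3n_0+N\}$. Let $\Gamma$ be a function of $(x_t)_{t\in I}$ that is bounded by 1 and is 1-Lipschitz for the distance $\max_t|x_t-x_t'|$. Define the sequence $\xi^{(k)}$ to equal $\xi_t$ for $t\le k$ and $F^{t-k}\xi_k$ for $t\ge k$.

Fix $k\ge m$. The sequences $\xi^{(k)}$ and $\xi^{(k-1)}$ agree before time $k$. From time $k$ on they are the orbits of $\xi_k$ and of $F\xi_{k-1}$. Condition on the history up to the state $y_{k-m}$, and regard that state as a new start. By (A.3), we may replace $\xi_{k-m},\dots,\xi_{k-1}$ by the conditionally nonrandom points $o_0,\dots,o_{m-1}$, at a cost $\rho$. The two values of $\Gamma$ then become $\varphi(\xi_k)$ and $\varphi(F\xi_{k-1})$ for one function $\varphi$. By (H1), $\varphi$ is Lipschitz along stable discs, with a constant independent of $k$ and $N$. Applying Lemma A.4 and summing over $k$, we get, after decreasing $\kappa_1$ if necessary,
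$$|E\Gamma(\xi)-E\Gamma(\xi^{(m-1)})|\le C(N+n_0)T^{-\kappa_1}.$$

Given a near $y_{m-1}$, the point $\xi_{m-1}$ has a $\mu$-density whose supremum and Lipschitz constant are at most $T^C$. Put $n=n_0-m$. Up to $CT^C\lambda^{n/3}$, this density is a function of the symbols of $\xi_{m-1}$ with $|t|\le n/3$. Up to $C\lambda^{n/3}$, $\Gamma(\xi^{(m-1)})$ is a function of its symbols with $t\ge2n/3$. By (H3), if $n_0$ is a large enough multiple of $\log T$, then
$$|E\Gamma(\xi^{(m-1)})-E\Gamma(z)|\le T^{-1}.$$
By Kantorovich–Rubinstein duality and Markov's inequality, for any fixed $\varepsilon_0>0$ there is a coupling with $\max_{t\in I}|\xi_t-z_t|\le\varepsilon_0$, except with probability $C(N+n_0)T^{-\kappa_1}$.

On this event, let $w_t$ be the orthogonal projection of $\xi_t-z_t$ onto $T_{z_t}\mathcal M$, and put $j_t=|\xi_{t+1}-F\xi_t|$. For small $\varepsilon_0$ we have $|\xi_t-z_t|\le2|w_t|$ and
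$$w_{t+1}=DF(z_t)w_t+O(j_t+\varepsilon_0|w_t|).$$
Solve for the stable part forwards and for the unstable part backwards. Writing $\partial(t)$ for the distance from $t$ to the ends of $I$, we obtain
$$|w_t|\le C\lambda^{\partial(t)}+C\sum_k\lambda^{|t-k|}(j_k+\varepsilon_0|w_k|),$$
where $k$ and $k+1$ range over $I$.

Let $B_t=\lambda^{\partial(t)/2}+\sum_k\lambda^{|t-k|/2}j_k$. Since $B_k\le\lambda^{-|t-k|/2}B_t$, the number $S=\max_t|w_t|/B_t$ satisfies $S\le C+C\varepsilon_0S$. So $S\le C$ if $\varepsilon_0$ is small. We may assume $\lambda^{n_0/2}\le b$, and then (A.1) gives (A.4). $\square$

**Proof of Theorem 3.1.** For (i) we may assume $N\le T$. Run the bootstrap for $O(\log T)$ steps, so that it is near. Then apply Lemmas A.2 and A.5. Outside an event of polynomially small probability all residuals are at most $R$, and the right side of (A.4) is $O(bL)$. This proves (i) for one $n=O(\log T)$ and every start, the logarithmic factors being absorbed by decreasing $\kappa$. The Markov property gives all larger $n$.

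For (ii), divide time into blocks of length $N=\lceil T^{\kappa/2}\rceil$, each preceded by a gap of length $n=\lceil\log^2T\rceil$. Applying (i) successively couples the blocks with independent stationary orbit segments. The corresponding blocks of a single orbit are determined up to $C\lambda^{n/3}$ by groups of symbols separated by about $n/3$. By (H3), these groups are independent up to a total variation error $CT\lambda^{n/3}$. The expected mean distance is therefore $O(n/N+NT^{-\kappa}+bL)$. Decrease $\kappa$ once more. $\square$

The measure $\mu$ is not assumed to have the doubling property, so single residuals may be as large as $L$. The next lemma shows that invariance of $\mu$ keeps them bounded on average.

**Lemma A.6.** *From a near start, $E\sum_{t<n}r_t^2\le C(n+\log T)$.*

**Proof.** Tile $\mathbf R^p$ by cubes $Q$ of side $b$. If $\xi_t\in Q$, then $F(Q\cap\Lambda)$ has measure $\mu(Q)$ and lies within $(ar_t+C)b$ of $y_{t+1}$. Hence
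$$Z(y_{t+1})\ge\mu(Q)e^{-(ar_t+C)^2/2}.$$
With $c_0=(1-a^2)/4$ and $r=|x-y_t|/b$, it follows that
$$E\Big[e^{c_0r_t^2}\frac{Z(y_t)}{Z(y_{t+1})}\,\Big|\,y_t\Big]\le\sum_Q\sup_{x\in Q}\exp\Big\{c_0r^2-\frac{r^2}2+\frac{(ar+C)^2}2\Big\}\le C_2 .$$
Jensen's inequality gives
$$c_0Er_t^2\le\log C_2+E\log Z(y_{t+1})-E\log Z(y_t).$$
Sum over $t$, and use $Z\le1$ and $Z(y_0)\ge T^{-C}$. $\square$

**Proof of Theorem 3.2.** Take two near starts and apply Lemma A.5 to each, with $N=n_0$. By Lemma A.6, the expectation of the bracket in (A.4) has a bounded average over $t$. So there is a time $t\le3n_0$ at which it is bounded for both starts.

By Markov's inequality and Lemma A.2, each bootstrap chain is at this time within $C_3b$ of a $\mu$-distributed point, with probability at least $3/4$. Use the same point for both chains. With probability at least $1/3$, their states $y$ and $\tilde y$ are then near and satisfy $|y-\tilde y|\le2C_3b$.

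For such states, the Gaussian weights on $B(y,2Rb)$ have ratio $e^{O(L)}$. By (N), with probability at least $e^{-CL}$ the chains draw the same index and both remain near. Their difference then becomes $A(y-\tilde y)$. After $p$ such steps they coincide.

Adding the $O(\log T)$ steps needed to become near, we see that any two chains can be made to meet within $C\log T$ steps with probability at least $e^{-CL}$. The theorem follows by iterating this Doeblin bound. $\square$

**Proof of Theorem 4.1.** By (C) and (H3), $G_t$ is within $C\lambda^{\beta n}$ in $L^1$ of a bounded function of the symbols at times $t-n,\dots,t+q+n$. Its autocovariances $\gamma(h)$ therefore decay exponentially, and $\sigma^2=\sum_h\gamma(h)$.

Put $H=\lceil n_T\log^2T\rceil=T^{o(1)}$. By Theorem 3.2, a bootstrap chain with any start can be made to agree with a stationary one from time $H$ on, except with probability $2e^{-\log^2T}$. It thus suffices to consider the stationary chain. Let $\gamma^*(h)$ be the autocovariances of $G_t^*$. Theorem 3.1(i) and (C) give
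$$|E^*G_1^*-\theta|+|\gamma^*(h)-\gamma(h)|\le C(|h|+q)T^{-\kappa}+C(bL)^\beta .$$
Use this for $|h|\le H$. For larger lags, use the bound $|\gamma^*(h)|\le Ce^{-|h|/n_T}$ from Theorem 3.2. This proves the first assertion.

For the second, split $\sum_t(G_t^*-E^*G_t^*)$ into blocks of length $\lfloor T^{1/3}\rfloor$ separated by gaps of length $H$. The omitted terms have total variance $O(T^{2/3}H^2)=o(T)$. By Theorem 3.2, the blocks are independent up to a total variation error $o(1)$. Each block sum is $O(T^{1/3})$ and has variance $T^{1/3}(\sigma^2+o(1))$. Lindeberg's theorem gives the limit $N(0,\sigma^2)$.

The same argument applies to the original series, using (H3) and the approximation above with $n=\lceil\log^2T\rceil$. Pólya's theorem completes the proof. $\square$

## Appendix B. Proofs for the examples

**Proof of Proposition 5.1.** Lemmas A.1 and A.2 use only (2), (H3) and the Lipschitz continuity of $F$ on $\Lambda$, so they apply here. It therefore suffices to bound the expected frequency of the event over $N=\lfloor T^{\eta/2}\rfloor$ steps of the ideal chain, uniformly over starts in $\Lambda$.

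Both $\mu$ and the kernel are products, so the first coordinate evolves on its own. Let $e_0,e_1,\dots$ be its digits, and let $e_0',e_1',\dots$ be those of the analogue. The digits of the next state are $e_1',e_2',\dots$. Put $d_k=20^{-k}/b$ and $\omega=\vartheta/(1-\vartheta)$. Given all other new digits, the odds of $e_k'=1$ are
$$\omega\exp\{-d_k\Delta_k+(e_k-\tfrac12)d_k^2\},\qquad\Delta_k=\sum_{j\ne k}d_j(e_j'-e_j).\tag{B.1}$$

Let $B_j$ be the event that the first digit to change is digit $j$, and that it changes from 1 to 0. Outside $\bigcup_{j<k}B_j$ we have $\Delta_k\ge-d_k/19$. The odds are then at most $\omega e^{-d_k^2/4}$ if $e_k=0$, and at most $\omega e^{d_k^2}$ if $e_k=1$.

Applying (B.1) to digit $j$ and using $\min(1,x)\le\sqrt x$, we get
$$P(B_j\mid e)\le e_j\,\omega^{-1/2}\exp\{-(\tfrac14-\tfrac1{38})d_j^2\}.$$
On $B_j$, the odds for a digit $k>j$ are at most $\omega\exp\{(\tfrac1{19}+\tfrac1{800})d_j^2\}$.

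Let $\pi_k$ be the expectation of $e_k$ averaged over the $N$ steps. The preceding bounds give, for $k\ge1$,
$$\pi_{k-1}\le\pi_k\min(1,\omega e^{d_k^2})+\omega e^{-d_k^2/4}+\omega^{1/2}\sum_{j<k}\pi_je^{-d_j^2/8}+\frac1N .\tag{B.2}$$

Let $k_0=O(\log T)$ be the first index with $d_{k_0}^2\le\frac12\log(1/\omega)$. Then $d_{k_0}^2>\frac1{800}\log(1/\omega)$. Put $\bar\pi=\max_{j<k_0}\pi_j$. Inequality (B.2) at $k=k_0+1$, and its iteration over $k\le k_0$, yield
$$\pi_{k_0}\le2\omega^{3/4}+C\omega^{1/2}(\bar\pi+\pi_{k_0})+o(1),$$
$$\bar\pi\le\omega^{1/2}\pi_{k_0}+C\omega^{1+1/3200}+C\omega^{1/2}\bar\pi+o(1).$$
For small $\omega$ these imply $\pi_0\le\bar\pi\le C\omega^{1+1/3200}+o(1)$. The event in question is $\{e_0=1\}$. $\square$

**Proof of Proposition 5.2.** Label the square of $Y_t^*$ by $(i_t,i_{t-1})\in(\mathbf Z/M)^2$. Then $i_{t+1}=i_t+i_{t-1}+\epsilon_t$, where $\epsilon_t\in\{0,1\}$ records which triangular half of the square contains $Y_J$. Approximate the triangles from inside and outside by unions of cylinders. The proof of Lemma A.1 then shows that each half is chosen with probability $\frac12+O(T^{-\eta})$, uniformly over squares, for some $\eta>0$.

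First suppose that the $\epsilon_t$ are independent and fair. This is a Fibonacci random walk of the type studied by Chatterjee and Diaconis (2020). Write $e(x)=\exp(2\pi\mathrm ix/M)$. For integers with $a_{j+1}=a_j+a_{j-1}$, induction gives
$$E[e(a_0i_t+a_{-1}i_{t-1})\mid i_0,i_{-1}]=e(a_ti_0+a_{t-1}i_{-1})\prod_{j=0}^{t-1}\frac{1+e(a_j)}2 .\tag{B.3}$$

Let $f_j$ be the Fibonacci numbers and let $M=f_n$, with $n\ge6$ even. Modulo $M$, we have $f_t\equiv0$ exactly when $n$ divides $t$. Moreover $f_{kn+1}\equiv f_{n-1}^k$, $f_{n-1}\not\equiv\pm1$ and $f_{n-1}^2\equiv1$. So every sequence $(a_j)$ has period $2n$ modulo $M$.

A sequence that is nonzero modulo $M$ has a term at distance at least $M/3$ from $M\mathbf Z$. Otherwise its least absolute residues would form a nonzero periodic solution of the recursion over the integers, which is impossible. By (B.3), the $2n$-step operator therefore multiplies each nontrivial character by a number of modulus at most $1/2$. The mixing time is thus $O(\log^2M)$.

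By (B.3) with $a_j=f_{j+1}$, the stationary autocovariance of $\cos(2\pi i_t/M)$ vanishes unless the lag is a multiple $2nk$ of $2n$. At such a lag it equals $c_n^k/2$, where
$$c_n=\prod_{j=1}^{2n}\frac{1+e(f_j)}2 .$$
The number $c_n$ is real, because $\sum_{j\le2n}f_j=f_{2n+2}-1\equiv0$. The long-run variance is therefore $(1+c_n)/(2(1-c_n))$. Since $f_{2n-j}\equiv\pm f_j$,
$$|c_n|=\prod_{j=1}^{n-1}\cos^2(\pi f_j/f_n)\longrightarrow\prod_{k\ge1}\cos^2(\pi\phi^{-k})>0,\qquad\phi=\frac{1+\sqrt5}2 .$$
This is the product that appears in Erdős (1939). Hence the long-run variance stays away from $1/2$.

Finally, the bootstrap chain of squares can be coupled with the fair chain for $\log^4T$ steps, except with polynomially small probability. So it also has mixing time $O(\log^2T)$, and its stationary law is polynomially close to uniform. Replacing $\cos2\pi X_t^*$ by $\cos(2\pi i_t/M)$ changes each covariance by $O(1/M)$. The covariances up to lag $\log^4T$ thus agree with those of the fair chain up to polynomially small errors, and larger lags are negligible. $\square$
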